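# COLD STARTS FOR COORDINATE HIT-AND-RUN ON ISOTROPIC CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

The coordinate directions algorithm is known to have a uniform limiting distribution. We bound its rate of convergence on any convex body in terms of the covariance matrix and the diameter. For an isotropic body of diameter $D$ in $\mathbb R^d$, in any orientation, the spectral gap is at least $c/(d^2D)$. From an initial density bounded by $M$, a fixed accuracy is reached on such a body in $O(dD^2(\log M+d\log d))$ iterations. For $\log M\ge d\log d$ this is optimal in the worst case, up to a constant factor. When $D=O(\sqrt d)$ and $M=d^{O(d)}$, it lowers the previous bound from $O(d^4\log d)$ to $O(d^3\log d)$. We also show that, for every convex body, the inscribed ball in the spectral gap bound of Kook and Vempala may be replaced by an inscribed cross-polytope aligned with the axes.

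*Key words:* Coordinate hit-and-run, Gibbs sampler, uniform interior points, isotropic position, spectral gap, cold start.

## 1. Introduction

A hit-and-run algorithm explores a convex body by moving repeatedly to a uniform point on a random chord. The direction of the chord is uniform on the sphere in the *hypersphere directions algorithm* (Smith, 1984), and is one of the $d$ axes in the *coordinate directions algorithm*. For a polytope given by $m$ inequalities, an iteration costs $O(md)$ operations in the first case and $O(m)$ in the second. Berbee et al. (1987), who used the endpoints of the chords to detect nonredundant constraints, proved in their Theorem 3 that the cheaper algorithm converges to the uniform distribution from every interior point. Their theorem gives no rate.

Polynomial bounds from a warm start were obtained by Narayanan and Srivastava (2022) and Laddha and Vempala (2023). Narayanan et al. (2025) made the dependence on a bound $M$ for the initial density logarithmic, and Fernandez (2026) improved the underlying isoperimetric inequality. The best bound known to us is that of Kook and Vempala (2026): the spectral gap is at least $cr^2/(d^3C_P)$, where $r$ is the inradius and $C_P$ the Poincaré constant.

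For an *isotropic* body (centroid $0$, covariance $I$), their result and the recent proof of the Kannan–Lovász–Simonovits conjecture give $O(d^3\log M)$ iterations. A *cold start*, such as a uniform point in a ball of radius $d^{-O(1)}$, has $\log M$ of order $d\log d$, so the bound is then $O(d^4\log d)$.

The diameter $D$ of an isotropic body lies between $\sqrt d$ and $3d$. Theorem 2 shows that the gap of such a body is at least $c/(d^2D)$, and that

$$O\big(dD^2(\log M+d\log d)\big)$$

iterations suffice. For $D=O(\sqrt d)$, the inverse gap drops from $d^3$ to $d^{5/2}$ and the cold start bound to $d^3\log d$. The latter is the order obtained by Lovász and Vempala (2006) for the more expensive hypersphere algorithm. Theorem 4 gives a matching lower bound for $\log M\ge d\log d$; in particular nothing can be gained when $D$ is of order $d$. Bodies that are not isotropic are covered at the price of a condition number. A separate result, Theorem 1, strengthens the bound of Kook and Vempala for all bodies.

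We take from Kook and Vempala the idea of testing a function against the divergence of a vector field that vanishes on the boundary. They estimate the whole derivative of the field. We use a field of a special form, for which the cost of each coordinate is governed by one component of the boundary normal. We then show that in isotropic position no fixed component of the normal can often be large.

Section 2 describes the algorithm and lists the results that we quote. The upper bounds are proved in Section 3 and the lower bound in Section 4. Section 5 records what remains open.

## 2. The coordinate directions algorithm

Let $S\subset\mathbb R^d$, $d\ge2$, be a convex body with Euclidean diameter $R$ and uniform distribution $\mu$. Densities, variances, the inner product and the norm $\|\cdot\|$ of functions refer to $\mu$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The algorithm is as follows.

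*Step 0:* Take an interior point $X^0$, possibly random, and put $n:=0$.

*Step 1:* Choose $i$ uniformly from $\{1,\dots,d\}$.

*Step 2:* Draw $X^{n+1}$ uniformly from $S\cap(X^n+\mathbb Re_i)$. Increase $n$ by one and return to Step 1.

Averaging over the chords parallel to $e_i$ is an orthogonal projection $P_i$ in $L^2(\mu)$. If $X^n$ has density $f_n$, then $f_{n+1}=Pf_n$ with $P=d^{-1}\sum_iP_i$. Define the Dirichlet form and the *spectral gap* by

$$\mathcal E(f)=\sum_{i=1}^d\|f-P_if\|^2,\qquad \gamma=\inf_f\frac{\mathcal E(f)}{d\operatorname{Var}f}.\tag{1}$$

Since $0\le P\le I$,

$$\|Pf\|^2\le\langle f,Pf\rangle=\|f\|^2-\mathcal E(f)/d.\tag{2}$$

Let $\Sigma$ be the covariance matrix of $\mu$, and let $\Delta$ be diagonal with $\Delta_{ii}^2=(\Sigma^{-1})_{ii}$. Our parameters are

$$\kappa=\lambda_{\max}(\Delta\Sigma\Delta),\qquad D=\max_{x,x'\in S}|\Sigma^{-1/2}(x-x')|.\tag{3}$$

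Like the algorithm, they are unaffected by translations and by rescaling the axes. The number $\kappa$ lies between $1$ and the condition number of $\Sigma$. For an isotropic body, $\kappa=1$ and $D=R$.

The Poincaré constant $C_P$ is the least number with $\operatorname{Var}f\le C_P\|\nabla f\|^2$ for all Lipschitz $f$. If $0$ is an interior point, the *gauge* of $S$ is $N(x)=\inf\{t>0:x\in tS\}$. We quote four results.

(A) An isotropic body contains the unit ball and is contained in the concentric ball of radius $d+1$ (Kannan et al., 1995, Theorem 4.1).

(B) Every convex body satisfies $C_P\le C\lambda_{\max}(\Sigma)$ (Bizeul et al., 2026, Theorem 1.1, after a linear change of variables; see also Balasubramanian and Kasiviswanathan, 2026).

(C) If $S$ is isotropic and $G$ is a standard Gaussian vector, then $\mathbb E N(G)\le C\log^C(d+1)$ (Bizeul and Klartag, 2025). We use only the consequence $\mathbb EN(G)\le Cd^{1/8}$.

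(D) For any density $f$, there is a coupling of $X\sim\mu$ and $X'\sim f\mu$ with $\mathbb E|X-X'|^2\le4C_P\|f-1\|^2$ (Peyre, 2018, combined with the definition of $C_P$).

We also use the Brunn–Minkowski inequality, and the fact that a log-concave density on the line with variance $1$ is bounded by $1$ (Lovász and Vempala, 2007).

Two independent uniform points of an isotropic body have mean squared distance $2d$. Linear functions show that $\lambda_{\max}(\Sigma)\le C_P$. Together with (A), this gives

$$\sqrt d\le D\le3d,\qquad R\le D\sqrt{\lambda_{\max}(\Sigma)}\le3d\sqrt{C_P}.\tag{4}$$

## 3. The rate of convergence of the interior points

We begin with the simpler of two upper bounds. Its proof needs none of (B)–(D), and it supplies the construction for the main theorem.

Throughout, the origin is an interior point of $S$. The function $w=1-N$ is concave and Lipschitz on $\mathbb R^d$ and vanishes on $\partial S$. The gradient $y=\nabla N=-\nabla w$ exists almost everywhere, is constant along rays from the origin, and satisfies

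$$y(x)\cdot x=N(x),\qquad y(x)\cdot x'\le N(x')\quad(x'\in\mathbb R^d).\tag{5}$$

For $h$ locally of class $H^1$ in the interior of $S$, put

$$V(h)=\int wh^2\,d\mu,\qquad W(h)=\|w\nabla h\|,\qquad Q(h)=\int w|\nabla h|^2\,d\mu.\tag{6}$$

**Theorem 1.** *If $S$ contains the $2d$ points $z\pm\rho e_i$ for some $z$ and some $\rho>0$, then*

$$\gamma\ge\frac{c\rho^2}{d^3C_P}.\tag{7}$$

One may always take $\rho=r$, which is the bound of Kook and Vempala. If the unit normals of a polytope have entries $O(d^{-1/2})$, one may take $\rho\ge c\sqrt d\,r$ and gain a factor $d$.

**Proof.** We establish two propositions, valid for any interior origin.

(i) If $V(h)$ and $W(h)$ are finite, then $h\in L^2$ and

$$\|h\|^2\le(d+1)V(h)+2R\|h\|W(h),\tag{8}$$

so that

$$\|h\|\le\sqrt{(d+1)V(h)}+2RW(h).\tag{9}$$

Moreover, every $q\in L^2$ that is locally in $H^1$ satisfies

$$\operatorname{Var}q\le CdC_P\,Q(q).\tag{10}$$

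(ii) Let $f\in C^\infty(\mathbb R^d)$ and $s>0$. There is a $q\in L^2$, locally in $H^2$, such that $K=\langle f,f-q\rangle$ and $h_i=s\,\partial_iq$ satisfy

$$\|f-q\|^2+sQ(q)\le K,\qquad\sum_iV(h_i)\le sK,\qquad\sum_iW(h_i)^2\le2K,\tag{11}$$

$$K^2\le\mathcal E(f)\Big(4K+2\sum_i\|y_ih_i\|^2\Big).\tag{12}$$

It suffices to prove (i) for Lipschitz functions. Indeed, by density it then holds in $H^1$, and hence for $h_\theta(x)=h(\theta x)$ with $\theta<1$. Since $w(x/\theta)\le w(x)$, each of $V,W^2,Q$ is at most $\theta^{-d}$ times as large for $h_\theta$ as for $h$. If $V(h)$ and $W(h)$ are finite, (9) bounds $\|h_\theta\|$ as $\theta\uparrow1$, so that $h\in L^2$. Finally, $h_\theta\to h$ in $L^2$ whenever $h\in L^2$.

Let $\psi$ be Lipschitz on $[0,1]$ with $\psi(1)=0$. The field $\psi(N)h^2x$ vanishes on $\partial S$, so its divergence has integral zero. By (5),

$$-\int\big[d\cdot\psi(N)+N\psi'(N)\big]h^2\,d\mu=2\int\psi(N)\,h\;x\cdot\nabla h\,d\mu\le2R\|h\|\,\|\psi(N)\nabla h\|.\tag{13}$$

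For $\psi(N)=w$, the factor multiplying $h^2$ on the left is $1-(d+1)w$. This gives (8).

Next put $\eta=1/(2d+2)$ and $S'=(1-\eta)S=\{w\ge\eta\}$, so that $\mu(S')\ge1/2$. Take $\psi(N)=\min(w,\eta)$. The factor is now at least $1/2$ outside $S'$ and at least $-1/2$ on $S'$, while $\psi(N)^2\le\eta w$. The right side of (13) is therefore at most $\frac14\|h\|^2+4\eta R^2Q(h)$, and we obtain

$$\|h\|^2\le4\int_{S'}h^2\,d\mu+16\eta R^2Q(h).\tag{14}$$

Apply this to $q$ minus its mean over $S'$. The Poincaré constant of $S'$ is at most $C_P$, so

$$\operatorname{Var}q\le(4C_P/\eta+16\eta R^2)\,Q(q).$$

By (4) this proves (10), and hence (i). The passage to a shrunken body follows Kook and Vempala (2026, Theorem 3.1).

For (ii) we use a weighted form of a classical second derivative estimate on convex domains (cf. Grisvard, 1985, Chapter 3). Let $\Omega$ be smooth, bounded and convex. Let $v$ be smooth, positive and concave on $\overline\Omega$, and let $q$ be smooth on $\overline\Omega$ with normal derivative $\partial_\nu q=0$. Write $H=\nabla^2q$, with Frobenius norm $|H|$. We claim that

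$$\int_\Omega v^2|H|^2\le2\int_\Omega\big(\operatorname{div}(v\nabla q)\big)^2.\tag{15}$$

Put $a=v\operatorname{tr}H$ and $b=\nabla v\cdot\nabla q$, so that $\operatorname{div}(v\nabla q)=a+b$. Multiply the identity

$$(\operatorname{tr}H)^2-|H|^2=\operatorname{div}\big((\operatorname{tr}H)\nabla q-H\nabla q\big)$$

by $v^2$ and integrate by parts. The boundary integrand is $-v^2H(\nabla q,\nu)$. Differentiating $\partial_\nu q=0$ along the tangent vector $\nabla q$ shows that this is $v^2$ times the second fundamental form at $\nabla q$, which is nonnegative. Hence

$$\int_\Omega(a^2-v^2|H|^2)\ge-2\int_\Omega ab+2\int_\Omega vH(\nabla q,\nabla v).$$

By concavity, $H(\nabla q,\nabla v)=\nabla q\cdot\nabla b-\nabla^2v(\nabla q,\nabla q)\ge\nabla q\cdot\nabla b$. Also $\int_\Omega v\nabla q\cdot\nabla b=-\int_\Omega b(a+b)$. Thus

$$\int_\Omega v^2|H|^2\le\int_\Omega(a^2+4ab+2b^2)\le2\int_\Omega(a+b)^2,$$

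which is (15).

Now exhaust the interior of $S$ by smooth convex domains $\Omega_k$ that are compactly contained in it. Choose mollifications $v_k$ of $w$ that are positive on $\overline\Omega_k$, with $v_k\to w$ uniformly and $\nabla v_k\to\nabla w$ boundedly almost everywhere. They are concave. The uniformly elliptic Neumann problem

$$q_k-s\operatorname{div}(v_k\nabla q_k)=f\ \text{ in }\Omega_k,\qquad\partial_\nu q_k=0\ \text{ on }\partial\Omega_k$$

has a solution that is smooth up to the boundary. Testing the equation with $q_k$ gives

$$K_k:=\int_{\Omega_k}f(f-q_k)\,d\mu=\int_{\Omega_k}\big((f-q_k)^2+sv_k|\nabla q_k|^2\big)\,d\mu.$$

By Cauchy–Schwarz, $K_k\le\|f\|^2$. By (15), $s^2\int_{\Omega_k}v_k^2|\nabla^2q_k|^2\,d\mu\le2K_k$.

Extend $q_k$ by zero. A subsequence converges weakly to some $q$, both in $L^2(\mu)$ and in $H^2$ of each relatively compact subdomain. Along it $K_k\to K$, and lower semicontinuity gives (11). The equation passes to the limit as

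$$f-q=-\sum_i\partial_i(wh_i).$$

By (i), $h_i\in L^2$, so $\partial_i(wh_i)=w\,\partial_ih_i-y_ih_i$ is in $L^2$. On almost every chord parallel to $e_i$, the function $wh_i$ is therefore absolutely continuous and has limits at both ends. These limits are zero, because $h_i$ is square integrable on the chord and $w$ is at most a constant times the distance to either end. Hence $P_i\,\partial_i(wh_i)=0$, and

$$K=-\sum_i\langle f-P_if,\ w\,\partial_ih_i-y_ih_i\rangle.$$

Cauchy–Schwarz and (11) give (12). This proves (ii).

To finish, place the origin at $z$. Then (5) gives $|y_i|\le1/\rho$. By (9) and (11),

$$\sum_i\|y_ih_i\|^2\le C\rho^{-2}(ds+R^2)K.$$

Take $s=dC_P$. Since $\rho\le R\le3d\sqrt{C_P}$, inequality (12) yields $K\le Cd^2C_P\rho^{-2}\mathcal E(f)$. On the other hand, (10) and (11) give

$$\operatorname{Var}f\le2\|f-q\|^2+2\operatorname{Var}q\le CK.\tag{16}$$

Smooth functions are dense in $L^2$, so (7) follows. ∎

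This proof used only the largest value of $|y_i|$. The main theorem takes into account how seldom large values occur.

**Theorem 2.** *For every convex body $S$, with $\kappa$ and $D$ as in (3),*

$$\frac{c}{\kappa d^2D}\le\gamma\le\frac1{\kappa d}.\tag{17}$$

*If $X^0$ has a density with $\|f_0\|^2\le M$, in particular if $f_0\le M$, and if $0<\varepsilon<1$, then $\|f_n-1\|\le\varepsilon$ for all*

$$n\ge C\kappa\Big(dD^2\log M+d^2D^2\log d+d^2D\log\frac1\varepsilon\Big).\tag{18}$$

**Proof.** Move the centroid to the origin and rescale the axes so that $(\Sigma^{-1})_{ii}=1$ for all $i$. Then $\lambda_{\max}(\Sigma)=\kappa$, and (A), (B) and (4) give

$$\pm e_i\in S,\qquad C_P\le C\kappa,\qquad2\le R\le\sqrt\kappa\,D.\tag{19}$$

The linear regression of $x_i$ on the other coordinates has residual variance $1/(\Sigma^{-1})_{ii}=1$. So the function $f(x)=u\cdot x$ has $\mathcal E(f)\le|u|^2$. Taking for $u$ a top eigenvector of $\Sigma$ gives the upper bound in (17).

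The rest depends on the following two statements.

I. If $V(h)$ and $W(h)$ are finite, then for each $i$

$$\|y_ih\|^2\le C\big(\sqrt d\,V(h)+R\|h\|W(h)\big).\tag{20}$$

II. If $1\le\ell\le d$ and $\mu(E)\le e^{-\ell}/256$, then every $q\in L^2$ that is locally in $H^1$ satisfies

$$\int_Eq^2\,d\mu\le\frac{CdR^2}{\ell^2}Q(q)+\frac{\|q\|^2}{64}.\tag{21}$$

We derive the theorem from them before proving them. Let $f$ be smooth, and take $q,K,h_i$ from Proposition (ii). By (20), (9), (11) and Cauchy–Schwarz,

$$\sum_i\|y_ih_i\|^2\le C\big(\sqrt d\,s+R\sqrt{ds}+R^2\big)K.$$

So (12) gives, for every $s>0$,

$$K\le C\big(\sqrt d\,s+R\sqrt{ds}+R^2\big)\mathcal E(f).\tag{22}$$

For $s=dC_P$, we obtain from (16), (19) and (4) that

$$\operatorname{Var}f\le C\kappa(d^{3/2}+dD+D^2)\mathcal E(f)\le C\kappa dD\,\mathcal E(f).$$

This proves (17).

Next let $\sqrt d\le\ell\le d$ and $s=dR^2/\ell^2$. Then (22) gives $K\le C(dR^2/\ell)\mathcal E(f)$. From $\|f-q\|^2\le K\le\|f\|\,\|f-q\|$ we get $\|q\|\le2\|f\|$. For $E$ as in II it follows that

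$$\int_Ef^2\,d\mu\le2\|f-q\|^2+2\int_Eq^2\,d\mu\le\frac{CdR^2}{\ell}\mathcal E(f)+\frac{\|f\|^2}8.$$

The inequality between the outer terms extends to all $f\in L^2$.

Let $f$ be a probability density and $E=\{f>256e^\ell\}$. Markov's inequality shows that $E$ is admissible, and the integral of $f^2$ outside $E$ is at most $256e^\ell$. Consequently

$$\mathcal E(f)\ge\frac{c\ell}{dR^2}\|f\|^2\qquad\text{whenever }\|f\|^2\ge e^{\ell+7}.\tag{23}$$

We iterate this as in the spectral profile method (Goel et al., 2006). The numbers $\zeta_n=\log\|f_n\|^2-7$ are nonincreasing. As long as $\zeta_n\ge\sqrt d$, (2) and (23) give

$$\zeta_{n+1}\le\zeta_n-\frac{c\min(\zeta_n,d)}{d^2R^2}.$$

So $\zeta_n\le d$ after at most $CdR^2\log M$ iterations, and $\zeta_n\le\sqrt d$ after at most $Cd^2R^2\log d$ more. By (2), each further iteration multiplies the variance by at most $1-\gamma$. Another $\lceil\gamma^{-1}(\sqrt d+7+2\log(1/\varepsilon))\rceil$ iterations therefore bring it below $\varepsilon^2$. With (17), $R^2\le\kappa D^2$ and $\sqrt d\le D$, this proves (18).

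It remains to prove I and II. As in Proposition (i), Lipschitz functions suffice. Both proofs use the following consequence of the Brunn–Minkowski inequality (cf. Bobkov, 1999).

Let $g\ge0$ be Lipschitz on $S$, and let $E_u=\{g\ge u\}$ for $u>0$. For $0<t<1$, let $g_t(x)$ be the maximum of $g$ over the points of $S$ within distance $tR$ of $x$. For compact $A\subset S$, the set $\{g_t\ge u\}$ contains both $E_u$ and $(1-t)E_u+tA$. Furthermore,

$$\mu\big((1-t)E_u+tA\big)\ge\mu(E_u)^{1-t}\mu(A)^t,\qquad\limsup_{t\downarrow0}\int\frac{g_t-g}{t}\,d\mu\le R\int|\nabla g|\,d\mu.\tag{24}$$

The second inequality follows from Rademacher's theorem and dominated convergence.

We first prove II. Suppose that $\mu\{g>0\}\le e^{-\ell}$. Taking $A=S$ and integrating over $u$ gives $\int g_t\,d\mu\ge e^{\ell t}\int g\,d\mu$, and hence

$$\ell\int g\,d\mu\le R\int|\nabla g|\,d\mu.$$

The same holds with $S'$ and its uniform distribution in place of $S$ and $\mu$.

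Put $b^2=2e^\ell\|q\|^2$ with $b\ge0$, and $h=(|q|-b)_+$. The set $\{h>0\}$ has measure at most $e^{-\ell}/2$, so it fills at most a fraction $e^{-\ell}$ of $S'$. The choice $g=h^2$ on $S'$ and Cauchy–Schwarz yield

$$\int_{S'}h^2\,d\mu\le\frac{4R^2}{\ell^2}\int_{S'}|\nabla h|^2\,d\mu\le\frac{4R^2}{\eta\ell^2}Q(q).$$

By (14) and $\ell\le d$, we have $\|h\|^2\le CdR^2\ell^{-2}Q(q)$. Since $\int_Eq^2\,d\mu\le2\|h\|^2+2b^2\mu(E)$, statement II follows.

The proof of I has three parts.

*A trace inequality.* Let $F\subset\partial S$ be a Borel set on which $y$ is defined, and let $\widehat F=\{\theta\omega:\omega\in F,\ 0<\theta\le1\}$. Suppose that a compact set $A\subset S$ and numbers $p\ge1$ and $0<\tau\le1$ satisfy

$$\mu(A)\ge e^{-p},\qquad y(\omega)\cdot x\le1-\tau\quad(\omega\in F,\ x\in A).\tag{25}$$

We claim that

$$\int_{\widehat F}h^2\,d\mu\le\frac4\tau\big(pV(h)+R\|h\|W(h)\big).\tag{26}$$

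Let $\sigma$ be the cone measure on $\partial S$, so that $\mu$ is the law of $\theta\omega$ for independent $\omega\sim\sigma$ and $\theta$ with density $d\cdot\theta^{d-1}$ on $[0,1]$. Consider the layer

$$L_t=\{\theta\omega:\omega\in F,\ 1-t\tau<\theta\le1\}.$$

It is disjoint from $(1-t)E_u+tA$. Indeed, for $\omega\in F$ the functional $y(\omega)$ is at most $1-t\tau$ on the latter set, whereas $y(\omega)\cdot\theta\omega=\theta$. By (24),

$$\mu\{g_t\ge u\}\ge\mu(E_u\cap L_t)+e^{-pt}\mu(E_u).$$

Integrate over $u$, subtract $\int g\,d\mu$, divide by $t$ and let $t\downarrow0$. This gives

$$\tau d\int_Fg\,d\sigma\le\int\big(pg+R|\nabla g|\big)\,d\mu.$$

For $g(x)=h(\theta x)^2$ with $1/2\le\theta\le1$, it follows that

$$\tau d\int_Fh(\theta\omega)^2\,d\sigma(\omega)\le\theta^{-d}\int_{\theta S}\big(ph^2+2R|h||\nabla h|\big)\,d\mu.$$

Multiply by $\theta^{d-1}$ and integrate over $[1/2,1]$. The integral of $1/\theta$ from $\max(1/2,N(x))$ to $1$ is at most $2w(x)$, so

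$$\tau\int_{\widehat F\cap\{w\le1/2\}}h^2\,d\mu\le2pV(h)+4R\|h\|W(h).$$

The integral of $h^2$ over $\{w>1/2\}$ is at most $2V(h)$. This proves (26).

*A translation estimate.* Fix $0<\xi\le1$, and for $z\in\mathbb R^d$ let

$$A_z=\{x\in S:N(x+z)\le1+\xi\}.$$

We claim that

$$\mu(A_{\pm e_i/4})\ge\exp(-Cd^{1/4}/\xi^2).\tag{27}$$

The argument is an entropy version of the Gaussian shift proof of the dual Sudakov inequality (see Ledoux and Talagrand, 1991). Apply the map $\Sigma^{-1/2}$. For the proof of (27) we may thus take $S$ isotropic and replace $\pm e_i$ by a unit vector $e$.

The vectors $\int x\varphi(x)\,d\mu$ with $|\varphi|\le1$ and $\int\varphi\,d\mu=0$ form a compact convex set. For a unit vector $u$, let $b$ be the median of $u\cdot x$. The choice $\varphi=\operatorname{sign}(u\cdot x-b)$ shows that the support function of the set at $u$ is at least $\int|u\cdot x-b|\,d\mu$. This is at least $1/4$, because $u\cdot x$ has a Lebesgue density bounded by $1$. So the set contains $e/4$.

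Apply (D) and (B) to the corresponding density $1+\varphi$. We obtain random vectors $X\sim\mu$ and $U$ such that

$$X+U\in S,\qquad\mathbb EU=e/4,\qquad\mathbb E|U|^2\le C.$$

Put $\beta=\xi/(4\,\mathbb EN(G))$. The symmetric event $\{N(\beta G)\le\xi,\ N(-\beta G)\le\xi\}$ has probability at least $1/2$, by Markov's inequality. Let $G'$ have the law of $G$ conditioned on this event, independently of $(X,U)$, and set $Z=U+\beta G'$. Then $X\in A_Z$ almost surely, and $\mathbb EZ=e/4$.

Let $\mathcal N$ be the law of $\beta G$. Since $\mathbb EG'=0$, the law of $Z$ given $(X,U)$ has relative entropy at most $\log2+|U|^2/(2\beta^2)$ with respect to $\mathcal N$. By convexity of relative entropy and (C),

$$\operatorname{KL}\big(\operatorname{law}(X,Z)\,\big\|\,\mu\otimes\mathcal N\big)\le\log2+C/\beta^2\le Cd^{1/4}/\xi^2.$$

By the chain rule, the left side is at least $\mathbb E\operatorname{KL}(\operatorname{law}(X\mid Z)\,\|\,\mu)$. This in turn is at least $\mathbb E[-\log\mu(A_Z)]$, because the conditional law is carried by $A_Z$.

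Finally, $(1-t)A_z+tA_{z'}\subset A_{(1-t)z+tz'}$. So $z\mapsto-\log\mu(A_z)$ is convex, by the Brunn–Minkowski inequality, and Jensen's inequality proves (27).

*Integration over the size of $y_i$.* For $0<a\le1$, take $F=\{\omega\in\partial S:y_i(\omega)\ge a\}$, $\xi=a/8$ and $A=A_{e_i/4}$. For $\omega\in F$ and $x\in A$, (5) gives

$$y(\omega)\cdot x+a/4\le N(x+e_i/4)\le1+a/8.$$

Thus (25) holds with $\tau=a/8$ and $p=Cd^{1/4}/a^2$. The set where $y_i\le-a$ is treated in the same way, and (26) gives

$$\int_{\{|y_i|\ge a\}}h^2\,d\mu\le\frac Ca\Big(\frac{d^{1/4}}{a^2}V(h)+R\|h\|W(h)\Big).$$

By (5) and (19), $|y_i|\le1$. Multiply the last inequality by $2a$ and integrate over $[a_0,1]$, where $a_0=d^{-1/4}$. We find

$$\|y_ih\|^2\le d^{-1/2}\|h\|^2+C\big(\sqrt d\,V(h)+R\|h\|W(h)\big).$$

Estimating the first term by (8) proves I, and with it the theorem. ∎

We now express the result in terms of a given interior point. Part (b) below is a quantitative form of Theorem 3 of Berbee et al. (1987).

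**Theorem 3.** *Let $x^0\in S$ be at distance $\delta>0$ from $\partial S$, and let $0<\varepsilon\le1/2$. Then $|\Pr\{X^n\in B\}-\mu(B)|\le\varepsilon$ for all Borel sets $B$ in each of the following cases.*

(a) *$X^0$ is uniform on the ball with centre $x^0$ and radius $\delta$, and*
$$n\ge C\kappa d^2D\big(D\log(dR/\delta)+\log(1/\varepsilon)\big).$$

(b) *$X^0=x^0$, and*
$$n\ge C\kappa d^2D^2\big(d\log(d/\varepsilon)+\log(R/\delta)\big).$$

**Proof.** For (a), apply Theorem 2 with $M=(R/\delta)^d$.

For (b) we wait until every direction has been used, as do Berbee et al. (1987) and Narayanan et al. (2025). After $T=\lceil d\log(4d/\varepsilon)\rceil$ iterations this has happened with probability at least $1-\varepsilon/4$.

The distance to $\partial S$ is concave on $S$. If the $k$-th new point divides its chord in the ratio $u_k:1-u_k$, that distance is therefore multiplied by at least $\chi_k=\min(u_k,1-u_k)$. The $\chi_k$ are independent, and $\mathbb E\chi_k^{-1/2}=2\sqrt2<e^{3/2}$. By Markov's inequality, with probability at least $1-\varepsilon/4$ all of $X^0,\dots,X^T$ are at distance at least

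$$\delta_1=\delta e^{-3T}(\varepsilon/4)^2$$

from the boundary.

Condition on the directions, and discard a path once it comes closer to $\partial S$ than $\delta_1$. When $j$ distinct directions have been used, the remaining mass has Lebesgue density at most $(2\delta_1)^{-j}$ on the corresponding $j$-dimensional flat through $x^0$. This follows by induction: a repeated direction averages the density along chords, and a new direction divides it by a chord length of at least $2\delta_1$.

Hence, conditionally on an event of probability at least $1-\varepsilon/2$, the point $X^T$ has a density at most $M=(R/\delta_1)^d$ with respect to $\mu$. Here $\log M\le Cd(d\log(d/\varepsilon)+\log(R/\delta))$. Apply Theorem 2 from time $T$ on, and note that total variation distance is at most half the $L^2$ distance. ∎

## 4. A lower bound

For fixed $\varepsilon$ and $\log M\ge d\log d$, the bound (18) for isotropic bodies is $O(dD^2\log M)$. A narrow wedge shows that this order is attained throughout the range of $D$.

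**Theorem 4.** *Let $d\ge C$, and let $L$ be an integer with $\sqrt d\le L\le d-2$. There is an isotropic polytope with at most $2d$ facets and $cL\le D\le CL$ that has the following property. For every $M\ge e^{6d}$, some initial density bounded by $M$ leaves $X^n$ at total variation distance at least $1/2$ from $\mu$ for all $n\le cdD^2\log M$.*

**Proof.** Write $t=x_1+x_2$ and $v=x_1-x_2$, and call the other coordinates $z_1,\dots,z_{d-2}$. For a slope $\phi>0$ to be chosen, define $S$ by

$$|v|\le\phi t,\qquad t\le L,\qquad|z_j|\le1+t/L\ \ (j\le L),\qquad|z_j|\le1\ \ (j>L).\tag{28}$$

Whatever the slope, $t$ has density proportional to $t(1+t/L)^L$ on $[0,L]$. Its logarithmic derivative is at least $1/2$ everywhere and at most $2$ on $[1,L]$. So $\mathbb E(L-t)^2\le8$ and the density is at most $3$, which gives $c\le\operatorname{Var}t\le8$.

Choose $\phi^2=3\operatorname{Var}t/\mathbb Et^2$. Then $c/L\le\phi\le C/L\le1/2$ and $\operatorname{Var}v=\operatorname{Var}t$. By the symmetries in $v$ and in each $z_j$, the matrix $\Sigma$ is diagonal, with entries between $c$ and $C$. Thus $D$ is of order $L$. A translation and a rescaling of the axes make $S$ isotropic without affecting the algorithm, so we continue to work with (28).

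Put $t_0=M^{-1/4}$ and $t_1=M^{-1/8}$. Start uniformly on the part of $S$ where $t\le t_0$ and all $|z_j|\le1$. This part has measure at least $t_0^2/(L^22^L)\ge1/M$. Let $T$ be the first time at which $t>t_1$ or some $|z_j|>1$.

Before time $T$, a move along $e_1$ is limited only by $|v|\le\phi t$. It changes $t$ by an amount that is uniform on

$$\Big[-\frac{\phi t+v}{1+\phi},\ \frac{\phi t-v}{1-\phi}\Big],$$

with mean $(\phi^2t-v)/(1-\phi^2)$. For $e_2$ the sign of $v$ is reversed, and the other moves leave $t$ fixed. The conditional mean of the next value of $t$ is therefore at most $te^{3\phi^2/d}$. By Markov's inequality, for $n\le d\log M/(48\phi^2)$,

$$\Pr\{t(X^{n\wedge T})>t_1\}\le(t_0/t_1)\,e^{3\phi^2n/d}\le M^{-1/16}\le1/8.$$

Each iteration up to time $T$ produces some $|z_j|>1$ with probability at most $t_1$. In the same range of $n$ we have $nt_1\le Cd^3M^{-1/8}\log M\le1/8$, since $M\ge e^{6d}$ and $d$ is large. Hence $\Pr\{t(X^n)\le t_1\}\ge3/4$, whereas $\mu\{t\le t_1\}\le t_1/L\le1/4$. As $\phi^{-2}\ge cD^2$, the theorem follows. ∎

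## 5. Concluding remarks

For a polytope, the constraints that are hit in an iteration depend only on the current point and on an independent direction. Theorem 3 therefore also bounds the number of iterations after which all hitting probabilities are within $\varepsilon$ of their limits. These limits are the values on which the stopping rule of Berbee et al. (1987) is based.

Two questions remain open. The polytopes of Theorem 4 have $\gamma\le C/(dD^2)$, as one sees by letting $M\to\infty$. The worst inverse gap among isotropic bodies with diameter of order $D$ thus lies between the orders $dD^2$ and $d^2D$, and we have not determined it unless $D$ is of order $d$. Secondly, our bound for a deterministic starting point can exceed the bound for a randomly perturbed one by a factor of order $d$. We do not know whether this loss is necessary.

## References

K. Balasubramanian and S. Kasiviswanathan, "A dimension-free bound on the Poincaré constant of isotropic log-concave measures," arXiv:2610.07728 (2026).

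H.C.P. Berbee, C.G.E. Boender, A.H.G. Rinnooy Kan, C.L. Scheffer, R.L. Smith and J. Telgen, "Hit-and-run algorithms for the identification of nonredundant linear inequalities," *Mathematical Programming* 37 (1987) 184–207.

P. Bizeul and B. Klartag, "Distances between non-symmetric convex bodies: optimal bounds up to polylog factors," arXiv preprint (2025).

P. Bizeul, B. Klartag and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474 (2026).

S.G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Annals of Probability* 27 (1999) 1903–1921.

M. Fernandez V, "Improved $\ell_0$-isoperimetry for convex bodies via mass transport," arXiv:2608.27854 (2026).

S. Goel, R. Montenegro and P. Tetali, "Mixing time bounds via the spectral profile," *Electronic Journal of Probability* 11 (2006) 1–26.

P. Grisvard, *Elliptic Problems in Nonsmooth Domains* (Pitman, Boston, 1985).

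R. Kannan, L. Lovász and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete & Computational Geometry* 13 (1995) 541–559.

Y. Kook and S.S. Vempala, "Spectral gaps of hit-and-run and coordinate hit-and-run," arXiv:2608.16878 (2026).

A. Laddha and S.S. Vempala, "Convergence of Gibbs sampling: coordinate hit-and-run mixes fast," *Discrete & Computational Geometry* 70 (2023) 406–425.

M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, Berlin, 1991).

L. Lovász and S.S. Vempala, "Hit-and-run from a corner," *SIAM Journal on Computing* 35 (2006) 985–1005.

L. Lovász and S.S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms* 30 (2007) 307–358.

H. Narayanan, A. Rajaraman and P. Srivastava, "Sampling from convex sets with a cold start using multiscale decompositions," *Probability Theory and Related Fields* 191 (2025) 1169–1232.

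H. Narayanan and P. Srivastava, "On the mixing time of coordinate hit-and-run," *Combinatorics, Probability and Computing* 31 (2022) 320–332.

R. Peyre, "Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance," *ESAIM: Control, Optimisation and Calculus of Variations* 24 (2018) 1489–1501.

R.L. Smith, "Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions," *Operations Research* 32 (1984) 1296–1308.
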